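# Cycles of the semi-smooth Newton method for the Cahn-Hilliard variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blank, Butz and Garcke proved local convergence of a primal-dual active set method for the discretized Cahn-Hilliard variational inequality. They proposed to prevent oscillations by choosing the parameter $c$ of the method large. We show that no choice of $c$ in terms of the model and discretization parameters makes the method globally convergent. We consider the semi-implicit scheme on uniform meshes in one space dimension. For an open and dense set of increasing data without pure phases, a small interface parameter $\varepsilon$ and a large time step, the method cycles for all large $c$ on all sufficiently fine meshes. For affine data this holds for all masses outside a set of Hausdorff dimension zero, and arbitrarily long cycles occur. For periodic data, cycles appear as soon as the time step exceeds a fixed multiple of $\varepsilon^3$.

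**Mathematics Subject Classification.** 35K85, 49M15, 65K15, 65M60, 90C33, 37E05.

**Keywords and phrases.** Cahn-Hilliard equation, active set methods, semi-smooth Newton methods, cycling, contracted rotations.

## 1. Introduction

The Cahn-Hilliard model with the double obstacle potential of Blowey and Elliott [4] describes phase separation by an order parameter with values in $[-1,1]$. After a semi-implicit discretization, each time step is a strictly convex quadratic problem with bilateral bounds and a mass constraint. Blank, Butz and Garcke [3] solve it by a primal-dual active set (PDAS) method, which is a semi-smooth Newton method in the sense of [8]. They prove local convergence for every time step size [3, Thm. 4.1]. In their computations the method oscillates if its parameter $c$ is small. They report the heuristic that it suffices to take $c$ so large that no node passes directly from one active set to the other [3, Sect. 5]. Avoiding such transitions is also recommended in [1].

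For unilateral problems with an M-matrix the PDAS method converges globally [8], although the number of iterations can grow under mesh refinement, see Papadopoulos and Hintermüller [12]. Cycles are known for specially constructed P-matrices [2] and convex quadratic programs [6]. The closest mechanism to ours appears in the work of Cominetti, Mascarenhas and Silva [5] on separable problems with bounds and one linear constraint, where Newton's method for the multiplier can cycle unless it is safeguarded. These examples do not apply to the Cahn-Hilliard problem, where the matrices are prescribed and the previous time level determines the right hand side, the mass and the initial active sets. A different, damped method for this problem is globally convergent, see Gräser and Kornhuber [7].

In this paper we show that the convergence result of [3] cannot be made global and that the heuristic on $c$ is not sufficient. In the regime we study, failure is typical among monotone data. The reason is as follows. If an iterate has a narrow interface at a position which gives the wrong mass, then an entire phase is released. The next iterate moves the interface in the correct direction, but by a definite fraction of its distance to the boundary. Thus the interface follows a discontinuous interval map, whose orbit generically stays away from the correct position.

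The paper is organized as follows. Section 2 introduces the interval map, and Section 3 studies it for generic data. In Section 4 we prove that the discrete iteration follows this map. Section 5 treats cosine data, affine data and time steps of order $\varepsilon^3$. We first state the method and the main result.

Let $\Omega=(0,1)$, $h=1/N$ and $x_j=jh$ for $0\le j\le N$. We identify piecewise linear functions with their nodal values and set
$$\langle f\rangle=\sum_j\omega_jf_j,\qquad \|f\|_1=\langle|f|\rangle,\qquad (\Delta_hf)_j=\frac{f_{j-1}-2f_j+f_{j+1}}{h^2}.$$
Here $\omega_0=\omega_N=h/2$, $\omega_j=h$ otherwise, and $f_{-1}=f_1$, $f_{N+1}=f_{N-1}$. Let $\gamma,\varepsilon>0$ be the model parameters, $\tau>0$ the time step, and $g$ the order parameter at the previous time level. For $\psi_0(u)=\frac12(1-u^2)$ the mass lumped semi-implicit scheme [3, (4.1)–(4.4)] consists of the nodal equations
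$$u-g=\tau\Delta_hw,\qquad \mu=\varepsilon w+g+\gamma\varepsilon^2\Delta_hu, \tag{1.1}$$
together with $|u|\le1$ and $\mu_j\in\partial I_{[-1,1]}(u_j)$.

In [3] the active sets of the first time step are initialized with the nodes at which $g=\pm1$, up to a rounding tolerance which we ignore. For $|g|<1$ their algorithm PDAS-II then reads as follows.

**Primal-Dual Active Set Algorithm (PDAS):**

1. Set $k=0$ and $\mathcal A_0^\pm=\emptyset$. Always let $\mathcal I_k$ be the set of nodes outside $\mathcal A_k^+\cup\mathcal A_k^-$.
2. Solve (1.1) for $(u_k,w_k,\mu_k)$ with $u_k=\pm1$ on $\mathcal A_k^\pm$ and $\mu_k=0$ on $\mathcal I_k$.
3. A node of $\mathcal I_k$ moves to $\mathcal A_{k+1}^\pm$ if $\pm u_k>1$ and stays inactive otherwise. A node of $\mathcal A_k^\pm$ stays in its set if $\pm\mu_k>0$, becomes inactive if $-2c\le\pm\mu_k\le0$, and moves to $\mathcal A_{k+1}^\mp$ if $\pm\mu_k<-2c$.
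4. Stop if no node has moved. Otherwise increase $k$ and go to 2.

Step 3 is the comparison of $u_k+\mu_k/c$ with $\pm1$. We also allow $c=\infty$, which excludes direct transitions between the active sets.

The system in step 2 is uniquely solvable if $\mathcal I_k\ne\emptyset$ [3, Lem. 4.1]. If $\mathcal I_k=\emptyset$ it is singular, and we say that the method *breaks down*. If the method neither stops nor breaks down, the sequence of partitions $(\mathcal A_k^-,\mathcal I_k,\mathcal A_k^+)$ is eventually periodic, and we say that it *cycles*.

Let $\mathcal G$ be the set of continuous, strictly increasing functions $g:[0,1]\to(-1,1)$, with the maximum norm. We set
$$\delta=\gamma\varepsilon^2,\qquad \kappa=\frac1{\tau\gamma\varepsilon},\qquad \Lambda=\frac{\delta}{(\delta+h)^3}.$$

**Theorem 1.1.** *There is an open and dense set $\mathcal G_0\subset\mathcal G$ such that for each $g\in\mathcal G_0$ there is a constant $C\ge1$ with the following properties. Let $\delta\le1/C$, $\kappa\le1/C$ and $h\le\sqrt\delta$.*

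*(i) If $C\Lambda\le c\le\infty$, then (PDAS) never stops, and every iterate satisfies*
$$\langle(|u_k|-1)^+\rangle\ge1/C. \tag{1.2}$$
*If in addition $h\le\delta/C$, then (PDAS) cycles.*

*(ii) If $0<c\le\Lambda/C$, then (PDAS) breaks down.*

Since $\Lambda\le\delta^{-2}$, part (i) covers all $c$ above a threshold that is independent of the mesh. The condition $h\le\sqrt\delta$ is weaker than the resolution requirement $h\le\frac\pi9\varepsilon\sqrt\gamma$ used in [3].

## 2. The limit problem

Let $g\in\mathcal G$ and $m=\int_0^1g$. We will see that the rescaled iterates $\delta(u_k-1)$ with even $k$ are close to solutions $(v,\lambda)$, $\lambda\in\mathbb R$, of
$$-v''=g+\lambda\ \text{ in }(0,1),\qquad v'(0)=v'(1)=0,\qquad \int_0^1v=0, \tag{2.1}$$
or, up to reflection and for some $a\in(0,1]$, of
$$-v''=g+\lambda\ \text{ in }(0,a),\qquad v'(0)=v(a)=0,\qquad \int_0^av=0. \tag{2.2}$$
The differential equation and $v'(0)=0$ determine $v$ up to a function $\alpha+\beta x^2$. The other two conditions determine $\alpha$ and $\beta$. We denote the solutions by $(v_\circ,-m)$ and $(v_a,\lambda_a)$, respectively.

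**Lemma 2.1.** *We have $v_\circ'>0$ in $(0,1)$, so that $v_\circ$ has exactly one zero $a_\circ\in(0,1)$. The function $v_a$ has exactly one zero $F_-(a)$ in $[0,a)$. It is negative on $[0,F_-(a))$ and positive on $(F_-(a),a)$, and*
$$v_a'(F_-(a))>0,\qquad v_a'(a)<0,\qquad g(a)+\lambda_a>0. \tag{2.3}$$

*Proof.* The functions $v_\circ'$ and $v_a'$ are strictly concave. This gives the first assertion.

Since $v_a\not\equiv0$ has mean zero and vanishes at $a$, it is not monotone. By concavity and $v_a'(0)=0$ there is a $\xi\in(0,a)$ with $v_a'>0$ on $(0,\xi)$ and $v_a'<0$ on $(\xi,a]$. Hence $v_a>0$ on $[\xi,a)$, and the mean value condition forces $v_a(0)<0$. Finally, concavity gives $v_a''(a)\le v_a'(a)/a<0$. □

We put $F_-(0)=0$. Let $\hat F_-$ be the corresponding function for the reflected datum $\hat g(x)=-g(1-x)$, and define
$$F_+(a)=1-\hat F_-(1-a).$$

These definitions make sense for every continuous, strictly increasing $g$. The objects $F_\pm$ and $a_\circ$ do not change if we add a constant to $g$ or multiply $g$ by a positive number. For $t\in\mathbb R$ we denote by $F_\pm^t$ and $a_\circ^t$ the objects belonging to the datum
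$$g_t(x)=\int_0^xe^{ts}\,\mathrm dg(s).$$

**Lemma 2.2.** *(i) The functions $F_\pm$ are continuous. The map $g\mapsto(a_\circ,F_-,F_+)$ is continuous with respect to the maximum norms.*

*(ii) The functions $F_\pm$ are strictly increasing, and $F_-(1)<a_\circ<F_+(0)$.*

*(iii) For $a\in(0,1)$ the functions $t\mapsto F_\pm^t(a)$ are strictly increasing.*

*Proof.* For $0<s<1$ the function
$$G(y,s)=\tfrac14(1-s)^2\big((2+s)y^2-s\big)-\tfrac12\big((y-s)^+\big)^2$$
solves (2.2) with $a=1$ and with $g$ replaced by the characteristic function of $(s,1]$. Scaling and superposition give
$$v_a(x)=a^2\int_0^aG(x/a,s/a)\,\mathrm dg(s). \tag{2.4}$$
For $y\ge s$ we have $G(y,s)=\frac s4(1-y)\big((3-s^2)y-1-s^2\big)$. It follows that for $0\le y<1$ the sign of $G(y,s)$ is that of $y-\vartheta(s)$, where
$$\vartheta(s)=\frac{1+s^2}{3-s^2}\quad\text{if }s\le\sqrt2-1,\qquad \vartheta(s)=\sqrt{\frac s{2+s}}\quad\text{if }s\ge\sqrt2-1.$$
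The function $\vartheta$ is continuous and increases strictly from $1/3$ to $1/\sqrt3$. Hence (2.4) yields
$$a/3<F_-(a)<a/\sqrt3. \tag{2.5}$$

(i) The functions $v_\circ$ and $y\mapsto v_a(ay)$ depend continuously on $g$ and $a>0$. So do their unique points of sign change. By (2.5), $F_-$ is jointly continuous in $(a,g)$ also at $a=0$. Compactness of $[0,1]$ and reflection give (i).

(ii) We use the following observation. The mean value of $d(x)=\alpha+\beta x^2$ over $(0,b)$ is $d(b/\sqrt3)$. If this mean is nonnegative and $d(b)<0$, then $d>0$ on $[0,b/\sqrt3)$. In particular $d(F_-(b))>0$ by (2.5).

Let $0<b<a$. If $b\le F_-(a)$, then clearly $F_-(b)<F_-(a)$. Otherwise $d=v_b-v_a$ has the above form, with
$$d(b)=-v_a(b)<0,\qquad \int_0^bd=\int_b^av_a>0.$$
Thus $v_a(F_-(b))<0$, which again means $F_-(b)<F_-(a)$. The same observation with $b=1$ and $d=v_1-v_\circ$ gives $F_-(1)<a_\circ$. The assertions on $F_+$ follow by reflection.

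(iii) Let $x=F_-(a)$ and choose $s_0\in(0,a)$ with $\vartheta(s_0/a)=x/a$. Then $G(x/a,s/a)$ is positive for $0<s<s_0$ and negative for $s_0<s<a$. Since $v_a(x)=0$, the solution of (2.2) for $g_t$ with $t>0$ takes at $x$ the value
$$a^2\int_0^aG(x/a,s/a)\,(e^{ts}-e^{ts_0})\,\mathrm dg(s)<0.$$
Hence $F_-^t(a)>F_-(a)$. As $(g_t)_{t'}=g_{t+t'}$, this proves the claim for $F_-$. Reflection reverses both the sign of $t$ and the orientation of the interval, so the claim also holds for $F_+$. □

## 3. The interface map for generic data

A sharp interface from $-1$ to $1$ has mass $m$ if it is located at
$$a^*=\frac{1-m}2.$$
We define the *interface map*
$$T(a)=F_+(a)\ \text{ for }a<a^*,\qquad T(a)=F_-(a)\ \text{ for }a>a^*.$$

The algorithm follows $T$ only approximately, so we work with pseudo-orbits. An *$\eta$-orbit* is a finite sequence $b_0,\dots,b_n$ in $[0,1]$ such that
$$|b_0-a_\circ|\le\eta,\qquad b_i\ne a^*\ \text{ and }\ |b_{i+1}-T(b_i)|\le\eta\quad\text{for }i<n.$$
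We let $\mathcal G_0$ be the set of all $g\in\mathcal G$ for which there is an $\eta>0$ with
$$|b_i-a^*|>\eta\quad\text{for all points of all $\eta$-orbits}. \tag{3.1}$$
Then (3.1) also holds for every smaller $\eta$.

By Lemma 2.2 the ranges of $F_-$ and $F_+$ are the two components of $[0,1]\setminus\Gamma$, where
$$\Gamma=(F_-(1),F_+(0))$$
is an open interval containing $a_\circ$. Let $S:[0,1]\setminus\Gamma\to[0,1]$ be equal to $F_\pm^{-1}$ on the range of $F_\pm$.

**Lemma 3.1.** *If $S^n(a^*)$ is defined and lies in $\Gamma\setminus\{a_\circ\}$ for some $n\ge0$, then $g\in\mathcal G_0$.*

*Proof.* Let $R$ be the set of limits of end points of $\eta_\nu$-orbits with $\eta_\nu\to0$, and let $y\in R\setminus\{a_\circ\}$. For large $\nu$ the orbits defining $y$ have at least two points. Along a subsequence their penultimate points lie on one side of $a^*$ and converge to some $y'\in R$. Hence $y=F_-(y')$ or $y=F_+(y')$. This shows that $y\notin\Gamma$ and $S(y)\in R$.

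If $g\notin\mathcal G_0$, then $a^*\in R$. The points $S^i(a^*)$ with $i<n$ lie outside $\Gamma$ and so differ from $a_\circ$. We obtain $S^n(a^*)\in R\setminus\{a_\circ\}$ and therefore $S^n(a^*)\notin\Gamma$, a contradiction. □

The next proof does not require $F_\pm$ to be contractions. It uses the monotonicity in $t$ instead.

**Lemma 3.2.** *The set $\mathcal G_0$ is open and dense in $\mathcal G$.*

*Proof.* Let $g$ satisfy (3.1). Let $\tilde g$ be so close to $g$ that $a_\circ$, $a^*$ and $F_\pm$ change by less than $\eta/4$. By induction on its length, every $\eta/2$-orbit for $\tilde g$ is an $\eta$-orbit for $g$, because (3.1) ensures that both interface maps use the same branch. Its points therefore have distance more than $\eta/2$ from the point $a^*$ of $\tilde g$. Thus $\mathcal G_0$ is open.

Now suppose that $g\in\mathcal G$ is not in the closure of $\mathcal G_0$. Let $g_{t,p}$ be the function of the form $g_t+\text{const}$ with mean value $1-2p$. Its point $a^*$ is $p$. Its interval $\Gamma_t$ and its inverse map $S_t$ do not depend on $p$. Choose $r>0$ so small that on
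$$Q=\{(t,p):|t|<2r,\ |p-a^*|<2r\}$$
we have $g_{t,p}\in\mathcal G\setminus\mathcal G_0$ and $(a_\circ-2r,a_\circ+2r)\subset\Gamma_t$.

We claim that $y_n(t,p)=S_t^n(p)$ is defined on $Q$, continuous, and strictly increasing in $p$ for every $n$. This is clear for $n=0$. Assume it for $n$. If $y_n(t,p)\in\Gamma_t$, then a small change of $p$ gives $y_n(t,p)\in\Gamma_t\setminus\{a_\circ^t\}$, which contradicts Lemma 3.1. Hence $y_n(t,p)\notin\Gamma_t$ on $Q$. Since $Q$ is connected, $y_n(t,p)-a_\circ^t$ has a fixed sign $\sigma_n$. Then $y_{n+1}=(F_{\sigma_n}^t)^{-1}(y_n)$ has the required properties.

Set $\alpha_n=y_n(r,a^*-r)$ and $\beta_n=y_n(-r,a^*+r)$. Both points lie on the side $\sigma_n$ of $a_\circ$, at distance at least $2r$. By Lemma 2.2 and compactness there is an $\eta\in(0,r)$ such that
$$F_\sigma^{-r}+\eta\le F_\sigma\le F_\sigma^r-\eta \tag{3.2}$$
holds on $[a^*,1]$ for $\sigma=-$ and on $[0,a^*]$ for $\sigma=+$.

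Suppose that a point $b_i$ of an $\eta$-orbit for $g$ satisfies $\alpha_n\le b_i\le\beta_n$. Then $i\ge1$, and $T(b_{i-1})$ lies on the side $\sigma_n$ of $a_\circ$. So $T$ uses the branch $F_{\sigma_n}$ at $b_{i-1}$, and (3.2) gives
$$F_{\sigma_n}^r(b_{i-1})\ge b_i\ge\alpha_n=F_{\sigma_n}^r(\alpha_{n+1}),\qquad F_{\sigma_n}^{-r}(b_{i-1})\le b_i\le\beta_n=F_{\sigma_n}^{-r}(\beta_{n+1}).$$
Thus $\alpha_{n+1}\le b_{i-1}\le\beta_{n+1}$. This step could be repeated indefinitely, which is impossible for a finite sequence. Therefore no $\eta$-orbit meets $[\alpha_0,\beta_0]=[a^*-r,a^*+r]$. Hence $g\in\mathcal G_0$, a contradiction. □

## 4. Analysis of the discrete iteration

We consider one iteration and omit the index $k$. With $W=\varepsilon w$ the equations (1.1) become
$$\Delta_hW=\kappa\delta(u-g),\qquad \mu=W+g+\delta\Delta_hu. \tag{4.1}$$
We use the discrete maximum principle and the identities
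$$\frac{f_{j+1}-f_j}h=\sum_{i\le j}\omega_i(\Delta_hf)_i\quad(j<N),\qquad \langle\Delta_hf\rangle=0. \tag{4.2}$$
In particular $\langle u\rangle=\langle g\rangle$.

The reflection $f(x)\mapsto-f(1-x)$ transforms the iteration for $g$ into the iteration for $\hat g$ and exchanges the two active sets. Every statement below therefore has a reflected version.

If there is an active node, we define $P$ and $\varphi$ by
$$\Delta_hP=0,\quad -\Delta_h\varphi=1\quad\text{on }\mathcal I,\qquad P=\pm1,\quad\varphi=0\quad\text{on }\mathcal A^\pm.$$
Then $|P|\le1$. On each component of $\mathcal I$ the function $\varphi$ is a parabola, and $0<\varphi\le\frac12$ there. We set
$$\Phi=\langle\varphi\rangle,\qquad D=\langle g\rangle-\langle P\rangle=\langle u-P\rangle.$$
Thus $D\in[-2,2]$ is the mass defect which the inactive nodes have to compensate.

**Lemma 4.1.** *Let $\delta,\kappa\le\frac14$ and $\mathcal I\neq\emptyset$, and put $\lambda=W_0$. Then $\|W-\lambda\|_\infty\le3\kappa$. If there is an active node, then*
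$$|\delta(u-P)-\lambda\varphi|\le2\varphi,\qquad |\lambda-\delta D/\Phi|\le2. \tag{4.3}$$

*Proof.* Put $e=W-\lambda$ and $B=1+\|e\|_\infty$. On $\mathcal I$ we have $-\delta\Delta_hu=\lambda+g+e$, where $|g+e|\le B$.

If there is an active node, the maximum principle gives $|\delta(u-P)-\lambda\varphi|\le B\varphi$. Summation gives $|\lambda-\delta D/\Phi|\le B$, and hence
$$\delta\|u\|_1\le\delta+(|\lambda|+B)\Phi\le3\delta+2B\Phi\le3\delta+B.$$
If there is no active node, then $\lambda=-\langle g+e\rangle$ and so $|\delta\Delta_hu|\le2B$. By (4.2) the oscillation of $\delta u$ is at most $B$, and thus $\delta\|u\|_1\le\delta+B$.

In both cases (4.1) and (4.2) yield
$$\|e\|_\infty\le\kappa\delta(\|u\|_1+1)\le\kappa(2+\|e\|_\infty).$$
Therefore $\|e\|_\infty\le3\kappa$ and $B\le2$. □

A thin inactive set can compensate a mass defect only through a large chemical potential.

**Lemma 4.2.** *For $K,\eta>0$ there is a $\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $\kappa\le\frac14$ and $h\le\sqrt\delta$. Suppose that $\emptyset\ne\mathcal I\subset(x_p,x_q)$, that $\ell=x_q-x_p\le K(\delta+h)$, and that $D\ge\eta$. Then*
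$$W+g\ge6\eta K^{-3}\Lambda\ \text{ at all nodes},\qquad u>P\ \text{ on }\mathcal I,\qquad\langle(u-1)^+\rangle\ge\eta/2.$$
*If in addition $\mathcal I$ contains all nodes of $(x_p,x_q)$ and $\ell\ge(\delta+h)/K$, then $W+g\le64K^3\Lambda$ at all nodes.*

*Proof.* On the nodes of $[x_p,x_q]$ we have $\varphi\le\frac12(x-x_p)(x_q-x)$, with equality under the additional assumption. The weighted sum of this parabola is $\ell(\ell^2-h^2)/12$. Since $\ell\ge2h$, it lies between $\ell^3/16$ and $\ell^3/12$. Hence
$$\delta D/\Phi\ge12\eta K^{-3}\Lambda,$$
and under the additional assumption $\delta D/\Phi\le32K^3\Lambda$.

We have $\Lambda\ge\delta^{-1/2}/8$, so $\delta D/\Phi\ge8$ for small $\delta$. Lemma 4.1 gives $|W+g-\delta D/\Phi|\le4$, and both bounds for $W+g$ follow. Moreover $\lambda>2$, so that $u>P$ on $\mathcal I$ by (4.3). Finally, $D=\langle u-P\rangle\le\langle(u-1)^+\rangle+2\ell$, and $2\ell\le\eta/2$ for small $\delta$. □

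For large $c$ the iteration will alternate between two types of partitions, up to reflection.

- A partition is *$K$-narrow at $b$* if $\mathcal A^-=\{x_0,\dots,x_p\}$ and $\mathcal A^+=\{x_q,\dots,x_N\}$, where $0\le p<q\le N$ and
$$b=\tfrac12(x_p+x_q),\qquad (\delta+h)/K\le x_q-x_p\le K(\delta+h).$$
- A partition is *one-sided at $a$ with margin $\ell$* if $\mathcal A^-=\emptyset$, the smallest node of $\mathcal A^+$ is $a$, and $\mathcal A^+\supset\{x_q,\dots,x_N\}$ for some node $x_q\le a+\ell$.

**Lemma 4.3.** *For $g\in\mathcal G$ there is a $K\ge1$ such that for every $\eta>0$ there is a $\zeta>0$ with the following property. Let $\delta,\kappa,h,\ell\le\zeta$ and $0<c\le\infty$. Suppose that the current partition*

*(a) has no active node, or*

*(b) is one-sided at some $a\ge a^*$ with margin $\ell$.*

*Then $\langle(u-1)^+\rangle\ge1$, and the next partition is $K$-narrow at a point $b$. In case (a) we have $|b-a_\circ|\le\eta$, and in case (b) we have $|b-F_-(a)|\le\eta$.*

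*Proof.* By Lemma 2.1 and continuity there is an $L>1$ such that $v_\circ'(a_\circ)$ and all the numbers $v_a'(F_-(a))$, $a\in[a^*,1]$, lie in $(1/L,L)$. We take $K=2L$.

It suffices to consider a sequence of situations with $\delta,\kappa,h,\ell\to0$ and to prove the assertions for all sufficiently late members of a subsequence. Put $v=\delta(u-1)$. Then $\langle v\rangle\to0$. An inactive node moves to $\mathcal A^+$ if $v>0$ and to $\mathcal A^-$ if $v<-2\delta$.

We begin with (b) and may assume that $a\to\bar a\in[a^*,1]$. Here $P\equiv1$. We have $\varphi=\frac12(a^2-x^2)$ at the nodes of $[0,a]$ and $\varphi\le\ell^2/8$ to the right of $a$. Hence $\Phi\to\bar a^3/3>0$. By Lemma 4.1, $\lambda$ is bounded and $v\to0$ uniformly on $[a,1]$. Passing to a subsequence, $W$ converges uniformly to a constant $\bar\lambda$. Define
$$\bar v(x)=\int_x^{\bar a}\int_0^y(g(s)+\bar\lambda)\,\mathrm ds\,\mathrm dy,\qquad x\in[0,1].$$
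To the left of $a$ we have $-\Delta_hv=W+g$. Together with (4.2) and $v(a)=0$ this gives
$$\|v-\bar v\|_{W^{1,\infty}(0,a)}\to0. \tag{4.4}$$
Now $\langle v\rangle\to0$ implies $\int_0^{\bar a}\bar v=0$. So $(\bar v,\bar\lambda)$ solves (2.2) on $(0,\bar a)$.

Let $\bar b=F_-(\bar a)$ and fix a sufficiently small $r\in(0,\eta/4)$. By Lemma 2.1 and (4.4), eventually
$$v<-2\delta\ \text{ on }[0,\bar b-r],\qquad \frac1L<v'<L\ \text{ a.e. on }[\bar b-2r,\bar b+2r],\qquad v>0\ \text{ on }[\bar b+r,a). \tag{4.5}$$
Near $a$ the last inequality follows from $v(a)=0$ and $\bar v'(\bar a)<0$.

By (2.3) and the monotonicity of $g$, eventually $W+g>0$ at all nodes of $[a,1]$. The maximum principle gives $v>0$ at the inactive nodes to the right of $a$. Consequently $\Delta_hv\ge0$ and $\mu>0$ at every active node. All nodes of $[a,1]$ therefore belong to the next set $\mathcal A^+$.

Let $x_p$ be the last node with $v<-2\delta$ and $x_q$ the first node with $v>0$. The next active sets are $\{x_0,\dots,x_p\}$ and $\{x_q,\dots,x_N\}$. By (4.5), eventually $x_p,x_q\in[\bar b-2r,\bar b+2r]$ and
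$$\max\{h,2\delta/L\}\le x_q-x_p\le2h+2L\delta.$$
So the next partition is $K$-narrow at a point within $2r$ of $\bar b$, while $F_-(a)\to\bar b$. Moreover $\langle(u-1)^+\rangle=\langle v^+\rangle/\delta\to\infty$. This proves the assertions in case (b).

In case (a) we have $\langle W+g\rangle=0$, so $W\to-m$ uniformly by Lemma 4.1. From (4.2) and $\langle v\rangle\to0$ we obtain $v\to v_\circ$ in $W^{1,\infty}(0,1)$. Then (4.5) holds with $\bar b=a_\circ$ and with $[\bar b+r,1]$ as the last interval, and we conclude as before. □

*Proof of Theorem 1.1.* The set $\mathcal G_0$ is open and dense by Lemma 3.2. Let $g\in\mathcal G_0$ and choose $\eta\le\min\{a^*,1-a^*\}$ with (3.1). Let $K$ and $\zeta$ be constants for which Lemma 4.3 holds for both $g$ and $\hat g$, with $\eta/2$ in place of $\eta$.

We choose $C>\max\{32K^3,K^3/\eta,2/\eta\}$ so large that the hypotheses of the theorem have the following consequences:

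- Lemma 4.2 applies with $K$ and $\eta$, and $|\langle g\rangle-m|\le\eta$;
- the numbers $\delta$, $\kappa$, $h$ and $K(\delta+h)$ are at most $\min\{\zeta,\eta\}$;
- $F_\pm$ vary by at most $\eta/2$ on intervals of length $K(\delta+h)$.

Consider a partition which is $K$-narrow at $b>a^*+\eta$ and has $\mathcal I\ne\emptyset$. Then $\langle P\rangle=1-2b$, and so
$$D=2(b-a^*)+\langle g\rangle-m\ge\eta.$$
By Lemma 4.2 and (4.1), the function $u$ is concave on $[x_p,x_q]$, exceeds $-1$ on $\mathcal I$, and exceeds $1$ somewhere. As $u_q=1$, concavity gives $u_{q-1}>1$. Hence $\Delta_hu\ge0$ at $x_p$ and $x_q$, while $\Delta_hu=0$ at the other active nodes. Lemma 4.2 now yields
$$\mu\ge6\eta K^{-3}\Lambda\ \text{ on }\mathcal A^+\cup\mathcal A^-,\qquad \mu_j\le64K^3\Lambda\ \text{ for }j<p. \tag{4.6}$$

(i) We show by induction that, unless the method has broken down before, the partition with index $2i+1$ is $K$-narrow at a point $b_i$ and $b_0,\dots,b_i$ is an $\eta$-orbit. For $i=0$ this is Lemma 4.3(a).

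Assume the claim for $i$. By (3.1) and reflection we may suppose that $b_i>a^*+\eta$. If the inactive set is empty, the method breaks down. Otherwise we apply (4.6). All nodes of $\mathcal A^+$ stay there. The nodes to the left of $x_p$ become inactive, since $0<\mu\le2c$ there. The node $x_p$ leaves $\mathcal A^-$, and no node enters this set.

The partition with index $2i+2$ is therefore one-sided at some $a\in[x_p,x_q]$ with margin $K(\delta+h)$, and $a\ge a^*$. By Lemma 4.3(b) the following partition is $K$-narrow at a point $b_{i+1}$ with
$$|b_{i+1}-T(b_i)|\le|b_{i+1}-F_-(a)|+|F_-(a)-F_-(b_i)|\le\eta.$$
This completes the induction.

Lemmas 4.2 and 4.3 give (1.2) for every iterate. Hence some inactive node moves in each iteration, and the method does not stop. If $h\le\delta/C$, then every $K$-narrow partition has $x_q-x_p>h$ and thus an inactive node. The one-sided partitions above also have inactive nodes. So there is no breakdown, and the method cycles.

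(ii) Now $2c<6\eta K^{-3}\Lambda$. The partition with index $1$ is again $K$-narrow, and we may suppose that $b_0>a^*+\eta$ and $\mathcal I_1\ne\emptyset$. By (4.6) all its active nodes belong to $\mathcal A_2^+$. Hence $\mathcal A_2^-=\emptyset$ and $\mathcal I_2\subset\mathcal I_1$.

Suppose that $\emptyset\ne\mathcal I_k\subset\mathcal I_1$ and that one of the active sets is empty. By reflection we may assume that $\mathcal A_k^+=\emptyset$. Then $P\equiv-1$ and
$$D=\langle g\rangle+1\ge2(1-a^*)-\eta\ge\eta.$$
Lemma 4.2 gives $u>-1$ on $\mathcal I_k$, and therefore $\mu\ge W+g>2c$ on $\mathcal A_k^-$. All active nodes move to $\mathcal A_{k+1}^+$. By Lemma 4.2 at least one inactive node joins them. Thus $\mathcal A_{k+1}^-=\emptyset$ and $\mathcal I_{k+1}\subsetneq\mathcal I_k$. After finitely many iterations the inactive set is empty. □

**Remark 4.1.** On a fixed mesh there are only finitely many partitions. For all sufficiently large finite $c$ the iterates therefore coincide with those for $c=\infty$. If $h\le\delta/C$, the method then cycles although no node ever passes directly between the active sets.

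**Remark 4.2.** The local convergence result [3, Thm. 4.1] assumes that the solution of the time step has a node with $|u|<1$. This holds in the situation of Theorem 1.1. Otherwise, since $|\langle g\rangle|<1$, there would be adjacent nodes with values $1$ and $-1$. The sign conditions on $\mu$ would force $W+g$ to differ by at least $4\delta/h^2\ge4$ between them. But by (4.1) and (4.2) the oscillation of $W+g$ is at most $2+2\kappa\delta<4$.

## 5. Examples

### Example 1: cosine data

Let $g(x)=m-\rho\cos\pi x$ with $0<\rho<1-|m|$. Then $a_\circ=\frac12$ and
$$v_1(x)=\frac\rho{\pi^2}\Big(\frac{1-3x^2}2-\cos\pi x\Big).$$
At $x=0.43$ we have $\cos\pi x<0.07\pi<0.22<\frac12(1-3x^2)$. Hence $F_-(1)<0.43$, and $[0.43,0.57]\subset\Gamma$ by symmetry. Lemma 3.1 with $n=0$ shows that
$$m-\rho\cos\pi x\in\mathcal G_0\qquad\text{whenever }0<|m|\le0.14.$$

### Example 2: affine data

Let $g(x)=m+\rho(x-\frac12)$ with $|m|<1$ and $0<\rho<2(1-|m|)$. Then $a_\circ=\frac12$ and
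$$v_a(ay)=\frac{\rho a^3}{48}(1-y)(8y^2-y-1).$$
Therefore, independently of $\rho$,
$$F_-(a)=\theta a,\qquad F_+(a)=\theta a+1-\theta,\qquad\theta=\frac{1+\sqrt{33}}{16}<\frac12.$$

On the invariant interval $[F_-(a^*),F_+(a^*)]$ the map $T$ is a contracted rotation. Exceptional parameter sets of Hausdorff dimension zero are a known feature of such maps, see Laurent and Nogueira [9]. We include the short argument needed here.

It uses two classical facts on words over the alphabet $\{-,+\}$. A word is *balanced* if, for any two of its factors (contiguous subwords) of equal length, the numbers of letters $+$ differ by at most one. First, an unbalanced word contains factors ${-}z{-}$ and ${+}z{+}$ for some word $z$ [10, Prop. 2.1.3]. Second, the number of balanced words of length $n$ is $O(n^3)$, see [11] and [10, Chap. 2].

**Theorem 5.1.** *(i) The set $E$ of masses $m\in(-1,1)$ for which the affine datum $g$ is not in $\mathcal G_0$ is independent of $\rho$ and has Hausdorff dimension zero.*

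*(ii) Let $q\ge2$ be an integer and $\theta^{q-1}<\frac{1-m}2<\frac12\theta^{q-2}$. Then $g\in\mathcal G_0$. If the constant $C$ in Theorem 1.1 is chosen large enough, the length of the cycle in Theorem 1.1(i) is a multiple of $2q$.*

*Proof.* (i) Neither $T$ nor $a_\circ$ depends on $\rho$, so $E$ does not either. Let $a_0=\frac12$ and $a_{i+1}=T(a_i)=F_{\sigma_i}(a_i)$ as long as $a_i\neq a^*$.

Suppose that $d=\inf_i|a_i-a^*|>0$, and let $\eta<(1-\theta)d/2$. By induction every $\eta$-orbit satisfies
$$|b_i-a_i|\le\frac\eta{1-\theta}<\frac d2 \tag{5.1}$$
and uses the same branches $\sigma_i$. Hence $g\in\mathcal G_0$.

For $m\in E$ there are thus two possibilities. The first is that $a^*=a_i$ for some $i$. Then $a^*$ belongs to the countable set of images of $\frac12$ under compositions of $F_-$ and $F_+$. The second is that the orbit is infinite and accumulates at $a^*$.

In the second case the word $\sigma_0\sigma_1\ldots$ is balanced. To see this, suppose that it contains ${-}z{-}$ and ${+}z{+}$. Let $y$ and $y'$ be the orbit points at which the last letters of these two factors are applied. Then $y>a^*>y'$. On the other hand, $y$ and $y'$ are the images, under the same increasing map, of a point in the range of $F_-$ and a point in the range of $F_+$. This gives $y<y'$, a contradiction.

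For every $n$ the point $a^*$ therefore lies in one of the closed intervals $F_{s_n}\circ\dots\circ F_{s_1}([0,1])$ with $s_1\ldots s_n$ balanced. These are $O(n^3)$ intervals of length $\theta^n$, and they do not depend on $m$. Since $n^3\theta^{\alpha n}\to0$ for all $\alpha>0$, assertion (i) follows.

(ii) We have $S^{q-2}(a^*)=\theta^{2-q}a^*\in(\theta,\frac12)\subset\Gamma\setminus\{a_\circ\}$. So $g\in\mathcal G_0$ by Lemma 3.1, and in particular $d>0$.

The orbit eventually falls below $a^*$. The next point $y$ lies in $[1-\theta,1]$, and hence
$$\theta^{q-2}y>a^*>\theta^{q-1}y.$$
From then on the sequence $(\sigma_i)$ repeats a block consisting of one letter $+$ and $q-1$ letters $-$. Its minimal eventual period is $q$.

In the proof of Theorem 1.1 we choose $\eta$ so small that (5.1) holds. Then the narrow partition with index $2i+1$ determines $\sigma_i$. The partitions with odd index have two nonempty active sets, and those with even index do not. The length of the cycle is therefore an even number $2n$, and $n$ is an eventual period of $(\sigma_i)$. Hence $q$ divides $n$. □

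### Example 3: time steps of order $\varepsilon^3$

Theorem 1.1 requires $\tau\ge C/(\gamma\varepsilon)$, because the datum varies on the scale of the whole domain. It also leaves out a range of values of $c$ around $\Lambda$. Periodic data allow much smaller time steps and cover every $c$.

We extend $g$ to an even function of period $2$. In Example 1 the data below are then of the form $m-\rho\cos(n\pi x)$.

**Theorem 5.2.** *For $g\in\mathcal G_0$ there are a constant $C_1$ and a positive integer $L$ with the following property. Let*
$$\gamma\varepsilon^2\le1/C_1,\qquad\tau\ge C_1\gamma\varepsilon^3.$$
*Then there is a positive integer $M$ such that the following holds on every uniform mesh with $h=1/N\le\varepsilon\sqrt\gamma$ and $N$ divisible by $LM$.*

*(i) For every $c\in(0,\infty]$, (PDAS) cycles or breaks down for at least one of the two data $g(Mx)$ and $g(LMx)$.*

*(ii) If $h\le\gamma\varepsilon^2/C_1$ and $c\ge C_1(\gamma\varepsilon^2)^{-2}$, then it cycles for both.*

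*Proof.* Let $n$ divide $N$. Consider the iteration for $g$ with $\delta$, $\kappa$ and $h$ replaced by
$$\delta_n=\gamma\varepsilon^2n^2,\qquad\kappa_n=\frac1{\tau\gamma\varepsilon n^4},\qquad h_n=nh.$$
Extend its iterates evenly and periodically and evaluate them at $nx$. By (4.1) and the unique solvability of step 2, the resulting functions are the iterates for the datum $g(nx)$ with the original parameters. We have $h_n\le\sqrt{\delta_n}$, and the corresponding value of $\Lambda$ is
$$\Lambda_n=\frac{\gamma\varepsilon^2}{n(\gamma\varepsilon^2n+h)^3}.$$

Let $C$ be the constant of Theorem 1.1, and put
$$L=\lceil C^2\rceil,\qquad M=\big\lceil(C/(\tau\gamma\varepsilon))^{1/4}\big\rceil.$$
For $n\in\{M,LM\}$ we have $\kappa_n\le1/C$ and
$$\delta_n\le2L^2\Big(\gamma\varepsilon^2+\sqrt{C\gamma\varepsilon^3/\tau}\Big)\le1/C,$$
provided that $C_1\ge C$ is large enough. So Theorem 1.1 applies to both data.

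Since $\Lambda_{LM}\le\Lambda_M/L$, every $c$ satisfies $c\ge C\Lambda_{LM}$ or $c\le\Lambda_M/C$. This proves (i). Under the assumptions of (ii) we have $h_n\le\delta_n/C$ and $c\ge C\Lambda_n$ for both values of $n$, and Theorem 1.1(i) gives the cycles. □

Thus no rule $c=c(\gamma,\varepsilon,\tau,h)$ makes (PDAS) convergent for all admissible data. For small $\varepsilon$, a time step restriction which guarantees such convergence on all resolved meshes must imply $\tau<C_1\gamma\varepsilon^3$. This is the order of the restriction $\tau<4\gamma\varepsilon^3$ under which the implicit step is shown to be uniquely solvable in [3, Lem. 2.1]. The semi-implicit step needs no such restriction for solvability, but the active set method needs one to solve it for all data.

**Remark 5.1.** Consider the standard finite difference Laplacian with Neumann conditions on a uniform grid in $(0,1)^d$. Data depending on one coordinate produce exactly the iterates studied here, so the examples carry over to that discretization.

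**Remark 5.2.** The constants $C$ and $C_1$ are not explicit. For an individual datum we make no assertion when $\Lambda/C<c<C\Lambda$. Our data have no pure phases, and the results do not contradict the good performance for developed interfaces reported in [3]. We do not know whether (PDAS) with large $c$ converges for all data when $\tau/(\gamma\varepsilon^3)$ is small.
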